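\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\FF{\mathbb F}
\def\rE{{\rm E}}
\def\rD{{\rm D}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}

\begin{document}
\title{Privacy Amplification with Optimal Entropy Loss, Short Seeds and Low Complexity via Linear Entropy Halvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct explicit linear hash functions on $n$ bits that satisfy the leftover hashing bound, up to an additive error $\epsilon$, against all finite-dimensional quantum side information.
The first has complexity $O(n\log n)$ and a uniform seed of $O(\log n\,(\log\log n+\log(1/\epsilon)))$ bits.
The second has complexity $O(n)$ and a uniform seed of $O(\log(n/\epsilon)\log n\log\log n)$ bits.
Both have the optimal entropy loss $2\log(1/\epsilon)+O(1)$.
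Complexity is counted after a polynomial-time precomputation that depends on neither the input nor the seed.
The main tool is a linear map that moves entropy to one side of a string, as a halver in a sorting network moves small keys.
\end{abstract}

\section{Introduction}\label{s1}
\IEEEPARstart{P}{rivacy} amplification turns an $n$-bit string $X$, correlated with an eavesdropper's system $E$, into an $m$-bit secret key.
The key is $f_R(X)$, where the hash function $f_R$ is selected by a public random seed $R$.
For universal$_2$ hash functions, the leftover hashing lemma \cite{Ren} bounds the distance from an ideal key by $2^{(m-H_{\min}(X|E))/2}$.
Error $\epsilon$ thus costs only $2\log(1/\epsilon)$ bits of entropy, but the seed is long.

Hayashi and Tsurumaru \cite{HT} asked how short the seed can be when the complexity must remain $O(n\log n)$.
Using dual universal$_2$ functions, they reached about $\min(m,n-m)$ bits.
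The known methods with much shorter seeds give up speed or key length.
Trevisan's extractor is quantum-proof with $O(\log^2(n/\epsilon)\log m)$ seed bits \cite{DPVR}, but is slower.
Cheng and Wu \cite{CW} obtain quantum-proof extractors with $O(\log(n/\epsilon))$ seed bits at every constant entropy rate, losing a constant fraction of the entropy.
Doron and Ribeiro \cite{DR} obtain this seed length and loss in time $n\,{\rm polylog}\,n$ for classical side information.
With optimal loss, the best explicit bound that we know of in the literature is $\log n+O(\log t\log(t/\epsilon))$ for min-entropy $t$ \cite{GUV}, again for classical side information.

We prove the following. The terms are defined in Section \ref{s2}.

\begin{Thm}\label{main}
Let $n\ge4$, $1\le m\le n$, $0<\epsilon\le1/2$ and $\lambda=\log(1/\epsilon)+\log\log n$.
There are random linear maps $f_{{\rm A},R},f_{{\rm B},R}:\FF_2^n\to\FF_2^m$ with uniform seeds, each of which satisfies
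\begin{equation}\label{goal}
\rE_R\,d_1'(f_R(X)|E)\le 2^{(m-H_{\min}(X|E))/2}+\epsilon
\end{equation}
for every finite-dimensional classical-quantum state $\rho_{XE}$. Moreover:
\begin{itemize}
\item[(a)] $f_{{\rm A},R}$ has seed length $O(\lambda\log(2+n/\lambda))$ and complexity $O(n\log n)$;
\item[(b)] $f_{{\rm B},R}$ has seed length $O(\log(n/\epsilon)\log n\log\log n)$ and complexity $O(n)$.
\end{itemize}
\end{Thm}

\begin{table}[ht]
\caption{Comparison for $m=\alpha n$, with constants $\alpha,\beta,\theta\in(0,1)$}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
&complexity&entropy loss&seed, $\epsilon$ constant&seed, $\epsilon=2^{-n^\beta}$\\\hline
$f_{{\rm A},R}$&$O(n\log n)$&$2\log(1/\epsilon)$&$O(\log n\log\log n)$&$O(n^\beta\log n)$\\
$f_{{\rm B},R}$&$O(n)$&$2\log(1/\epsilon)$&$O(\log^2n\log\log n)$&$O(n^\beta\log n\log\log n)$\\\hline
F1, F2 of \cite{HT}&$O(n\log n)$&$2\log(1/\epsilon)$&$(1-\alpha)n$&$(1-\alpha)n$\\
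F4 of \cite{HT}&$O(n\log n)$&$4\log(1/\epsilon)$&$\alpha n+O(1)$&$\alpha n+O(n^\beta)$\\
\cite{DPVR}&${\rm poly}(n)$&$4\log(1/\epsilon)$&$O(\log^3n)$&$O(n^{2\beta}\log n)$\\
\cite{CW}&${\rm poly}(n)$&$\theta n$&$O(\log n)$&$O(n^\beta)$\\
\cite{GUV} (classical)&${\rm poly}(n)$&$2\log(1/\epsilon)$&$O(\log^2n)$&$O(n^\beta\log n)$\\
\cite{DR} (classical)&$n\,{\rm polylog}\,n$&$\theta n$&$O(\log n)$&$O(n^\beta)$\\\hline
\end{tabular}

\smallskip Additive constants in the entropy loss are omitted.
\end{table}

The construction has three parts.
First we build an \emph{entropy halver}. This is an invertible linear map of linear complexity that moves almost all the entropy that fits into a prefix.
It uses $O(r)$ seed bits for error $2^{-r}$, whatever the input length.
Next, $O(\log n)$ layers of halvers make the first $m$ bits almost full of entropy.
Finally, a small hash function removes the remaining defect.

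Several ideas are borrowed.
The arrangement of halvers is modelled on the sorting network of \cite{AKS}, and repeated condensing appears in \cite{RSW}.
Our use of monotone expanders follows the leading-coordinate argument of Dvir and Shpilka \cite{DS} for dimension expanders, which Li and Zhong \cite{LZ} used to build linear condensers.
Conditioning on a random number of random rows is the pinning technique \cite{Mon}.
Splitting and truncating a state along a chain of marginals is due to K\"onig and Renner \cite{KR}.
Lemma \ref{dual} is a form of the duality between privacy amplification and compression \cite{Renes}.
The final step follows the concatenation of almost universal$_2$ and dual universal$_2$ functions in \cite{HT}.

Sections \ref{s2} and \ref{s3} collect the tools.
Section \ref{s4} constructs maps with seeds of constant length, and Section \ref{s5} turns them into halvers.
Section \ref{s6} proves Theorem \ref{main}, and Section \ref{s7} compares it with earlier results.
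The Appendix derives the expanders and codes that we need.

\section{Notation and tools}\label{s2}
\subsection{Security criterion and complexity}
Logarithms written $\log$ have base two.
For $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$, the min-entropy $H_{\min}(X|E)$ is the largest $t$ such that $\rho_x\le2^{-t}\sigma$ for some state $\sigma$ and all $x$.
For an $m$-bit key $K$, put $d_1'(K|E)=\|\rho_{KE}-2^{-m}I\otimes\rho_E\|_1$.

A random linear map has \emph{complexity} $O(T)$ if a random access machine with $O(\log n)$-bit words turns the seed, in $O(T)$ steps, into a circuit of $O(T)$ two-input XOR gates for the map.
We allow a deterministic polynomial-time precomputation that depends only on the parameters.
Reversing the circuit shows that the transposed map has the same complexity.

\subsection{Sources and tests}
Scalars denote multiples of the identity, and $\{A>\tau\}$ denotes a spectral projection.
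A \emph{source} is a finite family $g=(g_a)$ of matrices with ranges in a common finite-dimensional space $E$.
It represents the operators $\rho_a=g_ag_a^*$, and $\|g\|^2=\sum_a\Tr\rho_a$.
A family $T=(T_a)$ of operators on $E$ acts by $(Tg)_a=T_ag_a$, and $\av T=\sum_a\Tr\rho_aT_a$.
We often use $\|Tg\|^2\le\av T$ for $0\le T\le1$.

Let $w$ be a function of $a$.
Placing the matrices of each fiber side by side gives a source $(g_w)$.
For a positive family $M$, the marginal $M_w$ is the sum of $M_a$ over the fiber. We also regard it as a family indexed by $a$.
A \emph{sub-POVM} is a positive family with $\sum_aM_a\le1$.
The source $g$ is \emph{$k$-light} if there are projections $\Pi_a$ with $\Pi g=g$ and $\sum_a\Pi_a\le2^k$.

\begin{Dfn}
Let $w,z$ be functions of $a$.
A \emph{test of size $L$ for $z$ given $w$} is a family $S$, depending only on $(w,z)$, such that $\sum_zS_{w,z}S_{w,z}^*\le L$ for every $w$.
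\end{Dfn}

The next identity is Kosaki's formula \cite{Kos} for the conditional von Neumann entropy.

\begin{Lmm}\label{kos}
For $\|g\|=1$ put
$\Phi(t)=\min_S\{\|(1-S)g\|^2+t^{-1}\av{\sum_{z'}S_{w,z'}S_{w,z'}^*}\}$, where $S$ depends only on $(w,z)$. Then
\begin{equation}\label{kosaki}
(\ln2)\,H(Z|WE)=\int_0^\infty\Big(\Phi(t)-\frac1{1+t}\Big)\frac{dt}t .
\end{equation}
For every $k>0$, some test of size $2^k$ satisfies $\|(1-S)g\|^2\le(H(Z|WE)+1)/k$.
\end{Lmm}
\begin{IEEEproof}
Let $p_i$ and $q_j$ be the eigenvalues of $\rho_{w,z}$ and $\rho_w$, and let $c_{ij}$ be the overlaps of their eigenvectors.
Minimizing entry by entry gives $\Phi(t)=\sum|c_{ij}|^2p_iq_j/(tp_i+q_j)$.
The integral is therefore $\sum|c_{ij}|^2p_i\ln(q_j/p_i)$, which proves \eqref{kosaki}.

The function $\Phi$ is nonincreasing, and $\Phi(t)\ge|1-\av S|^2+|\av S|^2/t\ge1/(1+t)$.
Restricting the integral to $[1,2^k]$ gives $k\Phi(2^k)\le H(Z|WE)+1$.
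Take the minimizer $S$ at $t=2^k$ and put $Q=\{\sum_zSS^*\le t\}$.
Then $QS$ has size $t$, and $\|(1-QS)g\|^2=\|(1-Q)g\|^2+\|Q(1-S)g\|^2\le\Phi(t)$.
\end{IEEEproof}

For $B>0$ let $\rD_B(A)=\int_0^\infty(B+s)^{-1}A(B+s)^{-1}ds$.
This map is linear and positive, and equals $AB^{-1}$ when $A$ and $B$ commute.
The logarithm is operator monotone, and its operator concavity gives
\begin{equation}\label{conc}
\ln(B+A)\le\ln B+\rD_B(A)\qquad(B>0,\ B+A>0).
\end{equation}
Part (a) below uses a regularized form of the decoder of Beigi and Tomamichel \cite{BT}.

\begin{Lmm}\label{pred}
Let $M$ be a sub-POVM, let $z$ take values in $\FF_2^b$, and let $\delta>0$.
Put $M^-=M_w$, $M^+=M_{w,z}$ and $\Lambda=\log(M^-+\delta)-\log(M^++\delta)$.
\begin{itemize}
\item[(a)] The positive operators $N^e=\rD_{M^-+\delta}(M_{w,z+e})$, $F=\sum_{e\ne0}N^e$ and $G=\delta/(M^-+\delta)$ satisfy $N^0+F+G=1$ and $F\le\Lambda$.
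\item[(b)] For integers $u\ge0$ there are positive $S^u,F^u,G^u$, depending only on $(w,z)$, with
\[
S^u+F^u+G^u=1,\quad\sum_zS^u\le3\cdot2^u,\quad\sum_uF^u\le\Lambda,\quad G^u\le\frac{2\delta}{M^++\delta}.
\]
\end{itemize}
\end{Lmm}
\begin{IEEEproof}
For (a), use $\sum_eM_{w,z+e}=M^-$, and apply \eqref{conc} with $B=M^-+\delta$ and $A=M^+-M^-$.

For (b), put $A_u=M^++2^{-u}(M^--M^+)+\delta$, so that $2A_{u+1}=A_u+M^++\delta$. Define
\begin{gather*}
S^u=\log(A_u+M^+)-\log A_u,\qquad F^u=\log A_u-\log A_{u+1},\\
G^u=\log(2A_{u+1})-\log(A_u+M^+).
\end{gather*}
These are positive and sum to $1$.
The $F^u$ telescope, and \eqref{conc} bounds $G^u$.
With $B=2^{-u}M^-+\delta$ we have $B\le A_u\le B+M^+$.
Hence $S^u\le\log(B+2M^+)-\log B\le3\rD_B(M^+)$, and the sum over $z$ is at most $3M^-/B\le3\cdot2^u$.
\end{IEEEproof}

\subsection{Expanders and codes}
The following two lemmas are derived from \cite{BY,Sp} in the Appendix.

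\begin{Lmm}\label{mix}
For $0<\mu<1/2$ there are $d,D$ with $1/\mu\le d\le D\le\mu^{-O(1)}$ such that the following holds for all large $N$.
There are explicit strictly increasing partial maps $\psi_1,\dots,\psi_D$ from $[N]$ to $[N]$, with each $j$ in exactly $d$ domains.
For a uniform permutation $\pi$ of $[D]$, let
\[
T_j=\{(\pi(u),\psi_u(j)):j\in{\rm dom}\,\psi_u\}\subset[D]\times[N].
\]
If $v_{ij}$ are vectors in a Hilbert space, $\bar v$ is their mean, and $\hat v_j$ is their mean over $T_j$, then $\rE_{\pi,j}\hat v_j=\bar v$ and
\[
\rE_{\pi,j}\|\hat v_j-\bar v\|^2\le\mu\,\rE_{i,j}\|v_{ij}\|^2 .
\]
\end{Lmm}

\begin{Lmm}\label{codes}
The following linear maps exist.
\begin{itemize}
\item[(a)] For $\eta>0$ there is $B$ such that, for all $r\ge B$, some code $\FF_2^{\lceil r/B\rceil}\to(\FF_2^B)^r$ of complexity $O(r)$ has at most $\eta r$ zero symbols in each nonzero codeword. The message bits appear at fixed positions of the codeword.
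\item[(b)] There is a random $v\times v$ matrix $U$, with seed length and complexity $O(v)$, such that each of $Uu$ and $U^Tu$ is uniform for every $u\ne0$.
\item[(c)] There is a random $H:\FF_2^q\to\FF_2^v$, with seed length $O(v+\log q)$ and complexity $O(q+v)$, such that $\Pr[Hu=0]\le2^{-c_1v}$ for $u\ne0$. Here $c_1>0$ is absolute.
\end{itemize}
\end{Lmm}

\section{Linear condensers and their duals}\label{s3}
A \emph{split} is an invertible linear map $a\mapsto(y,z)$ on $\FF_2^\ell$.
We regard $y$ as the output and write $|y|,|z|$ for the lengths. In a random split these lengths do not depend on the seed.
Complexity bounds for splits refer to both the map and its inverse.

\begin{Dfn}
A random split is an \emph{$(h,h',\epsilon)$-condenser} if
\[
\rE\sum_y\Tr(C_y-2^{h'})_+\le\epsilon\sum_a\Tr C_a
\]
for all families with $0\le C_a\le1$ and $\sum_aC_a\le2^h$.
It is a condenser \emph{for projections} if this holds whenever the $C_a$ are also projections.
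\end{Dfn}

Thus $h$ bounds the entropy of the input, and $h'$ bounds the entropy that $y$ misses.
The function $\Tr(\,\cdot\,-\tau)_+$ is convex and $1$-Lipschitz in trace norm. We use three elementary facts.
\begin{itemize}
\item Dropping $q$ bits is an $(h,q,0)$-condenser.
\item Moving bits from $z$ to $y$ preserves the parameters. Indeed, this pinches the Gram matrix $g_y^*g_y$, where $g_a=C_a^{1/2}$.
\item Let $h_1\ge0$. An $(h,h_1,\epsilon_1)$-condenser followed by an independent $(h,h_2,\epsilon_2)$-condenser is an $(h,h_1+h_2,\epsilon_1+\epsilon_2)$-condenser. To see this, apply the second one to $\min(2^{-h_1}C_y,1)$.
\end{itemize}

\begin{Lmm}\label{flat}
For $h,r\ge0$, an $(h+2r+2,h',2^{-r})$-condenser for projections is an $(h,h',2^{2-r})$-condenser.
\end{Lmm}
\begin{IEEEproof}
Let $P_a=\{C_a>u_a\}$ with independent uniform $u_a\in[0,1]$, so that $\rE P_a=C_a$.
By convexity it suffices to bound the expected error for $P$.
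Put $T=\sum_a\Tr C_a$ and $\Sigma=\sum_aP_a$. Independence gives $\rE\,\Tr\Sigma^2\le2^{h+1}T$.
So $Q=\{\Sigma\le2^{h+2r+1}\}$ and $\xi=\Tr(1-Q)\Sigma$ satisfy $\rE\xi\le4^{-r}T$.

The projections $P'_a=\{QP_aQ\ge1/2\}$ sum to at most $2^{h+2r+2}$, and $\Tr P'_a\le\Tr P_a$.
We have $\sum_a\|P'_a-QP_aQ\|_1\le\xi$.
The Cauchy--Schwarz inequality gives $\sum_a\|P_a-QP_aQ\|_1\le2\sqrt{\xi\,\Tr\Sigma}$.
Hence $\rE\sum_a\|P_a-P'_a\|_1\le3\cdot2^{-r}T$. Apply the hypothesis to $P'$.
\end{IEEEproof}

The \emph{dual} of a split is its inverse transpose $\xi\mapsto(\xi_1,\xi_2)$, where $a\cdot\xi=y\cdot\xi_1+z\cdot\xi_2$. Its output is $\xi_2$.

\begin{Lmm}\label{dual}
The dual of an $(\ell-h,h',\epsilon)$-condenser is an $(h,h'+h-|z|,\epsilon)$-condenser for projections.
\end{Lmm}
\begin{IEEEproof}
Let $\sum_\xi P_\xi\le2^h$.
On $\bigoplus_\xi{\rm ran}\,P_\xi$, let $\omega$ have blocks $P_\xi P_{\xi'}$, and let $Z_a=\bigoplus_\xi(-1)^{a\cdot\xi}$.
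Then $0\le\omega\le2^h$, and the diagonal blocks of $\omega$ are identities.
Hence $C_a=2^{-h}Z_a\omega Z_a$ satisfies $C_a\le1$ and $\sum_aC_a=2^{\ell-h}$.

Summing over $z$ deletes the blocks with $\xi_2\ne\xi_2'$.
So for each $y$, the nonzero eigenvalues of $C_y$ are those of $2^{|z|-h}\bigoplus_{\xi_2}P_{\xi_2}$. Therefore
\[
\sum_y\Tr(C_y-2^{h'})_+=2^{\ell-h}\sum_{\xi_2}\Tr(P_{\xi_2}-2^{h'+h-|z|})_+ .
\]
Since $\sum_a\Tr C_a=2^{\ell-h}\sum_\xi\Tr P_\xi$, the claim follows.
\end{IEEEproof}

\begin{Lmm}\label{test}
Let $g_a=P_a$ be projections, and let $W$ be a test of size $L$ for $z$ given $y$ in a split. Then
\[
\Big(\sum_y\Tr(P_y-\tau)_+\Big)^{1/2}\le\|(1-W)g\|+\sqrt{L/\tau}\,\|g\| .
\]
\end{Lmm}
\begin{IEEEproof}
With $T_y=\{P_y>\tau\}$, the left side is at most $\|Tg\|$.
Also $\|W^*Tg\|^2\le L\sum_y\Tr T_y\le(L/\tau)\|Tg\|^2$.
Now use $\|Tg\|^2=\langle Tg,(1-W)g\rangle+\langle W^*Tg,g\rangle$.
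\end{IEEEproof}

\section{Splits with seeds of constant length}\label{s4}
Every split in this section has complexity $O(\ell)$ and a seed taking $O(1)$ values.
These constants depend on the accuracy parameters, but not on $\ell$ or $k$.

\subsection{The repetition split}
Designate $D$ disjoint \emph{active rows} in $a$, each with $N$ symbols from $\FF_2^b$, and take the sets $T_j$ of Lemma \ref{mix}.
They are disjoint, and each meets a row at most once.
Let $z_j$ be the symbol in the first cell of $T_j$, and add it to the other cells of $T_j$.
Put $z=(z_1,\dots,z_N)$, and let $y$ consist of all other bits.

Since the $\psi_u$ are increasing, $(y,z_{<j})$ determines every symbol that precedes a cell of $T_j$ in its row.
Given $y$, each symbol in $T_j$ is a known shift of $z_j$.
Thus predictors for these $d$ symbols are all predictors for $z_j$.
A hat will denote their average over $T_j$.

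\subsection{Sources of small entropy}
\begin{Lmm}\label{low}
For $\gamma>0$ there are $\kappa,k_*>0$ such that, whenever $k_*\le k\le\kappa\ell$, some random split with $|z|\ge\kappa\ell$ satisfies $\rE H(Z|YE)\le\gamma k|z|/\ell$ for all $k$-light sources of norm one.
\end{Lmm}
\begin{IEEEproof}
Fix a small $\mu$, and put $N=\lceil3k/\mu\rceil$ and $b=\lfloor\ell/(2DN)\rfloor$.
For small $\kappa$ we have $b\ge1$ and $Nb\ge\ell/(4D)$.
Cut $2D$ rows from $a$, order them at random, and choose $q$ uniformly in $\{0,\dots,D-1\}$.
Let $P$ consist of the first $q$ rows. Apply the repetition split to the next $D$ rows.

Put $M=2^{-k}\Pi$ and $\delta=4^{-k}$.
Apply Lemma \ref{pred} to each active cell $(i,j)$, with $w$ consisting of $P$ and the earlier symbols of row $i$.
Every marginal of $M$ dominates $2^{-k}\Pi$, so $\av{G_{ij}}\le2^{-k}$ and $\av{G^u_{ij}}\le2^{1-k}$. Also
\[
\Lambda_i:=\sum_j\Lambda_{ij}=\log(M_P+\delta)-\log(M_{P,i}+\delta)\le3k .
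\]
Given $P$, a uniform active row has the same law as row $q+1$.
Telescoping over $q$ therefore gives $\rE\av{\Lambda_i}\le3k/D$.

Fix $P$ and the active rows.
Let $B^\nu_{ij}$ run through $F_{ij}$, the $N^e_{ij}$ with $e\ne0$, and the $F^u_{ij}$.
Each lies in $[0,1]$ and is at most $\Lambda_{ij}$, and their sum is at most $3\Lambda_{ij}$.
The vectors $v_{ij}=(B^\nu_{ij}g)_\nu$ thus satisfy $\rE_{i,j}\|v_{ij}\|^2\le3\rE_i\av{\Lambda_i}/N$.
Each mean $\rE_{i,j}B^\nu_{ij}$ is at most $3k/N\le\mu$, so $\|\bar v\|^2\le3\mu\rE_i\av{\Lambda_i}/N$.
By Lemma \ref{mix}, after averaging over the whole seed,
\begin{equation}\label{vj}
\rE\sum_j\|\hat v_j\|^2\le18\mu k/D .
\end{equation}

We bound $H(Z_j|YZ_{<j}E)$ through \eqref{kosaki}, in three ranges of $t$.
Put $u_0=\lceil\log(D/\mu^2)\rceil$, and assume $k\ge u_0$.

For $t\le4^{u_0}$, take $S=\frac t{1+t}\hat N^0$.
On expanding, the terms linear in $1-\hat N^0$ cancel, and
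\begin{align*}
\Phi(t)-\frac1{1+t}&\le\frac t{1+t}\|(1-\hat N^0)g\|^2+\frac t{(1+t)^2}\sum_{e\ne0}\|\hat N^eg\|^2\\
&\le\frac{2t}{1+t}\big(\|\hat v_j\|^2+2^{-k}\big).
\end{align*}
For $4^u\le t\le4^{u+1}$ with $u_0\le u<k$, take $S=\hat S^u$. This gives
\[
\Phi(t)\le2\|\hat F^ug\|^2+2^{2-k}+3\cdot2^{-u}.
\]
For $t\ge4^k$, take $S=Q/(Q+s)$, where $Q$ is the marginal of $\Pi$ on $(y,z_{\le j})$.
Then $\|(1-S)g\|^2\le s$ and $S^2\le Q/(4s)$. Optimizing $s$ gives $\Phi(t)\le(2^k/t)^{1/2}$.

Integration yields $H(Z_j|YZ_{<j}E)=O(u_0\|\hat v_j\|^2+2^{-u_0}+k2^{-k/2})$.
Since $u_0=O(\log(1/\mu))$, the chain rule and \eqref{vj} give
\[
\rE H(Z|YE)=O\big(\mu\log(1/\mu)\,k/D+Nk2^{-k/2}\big)
\]
with an absolute constant. Choose $\mu$ small, and then $k_*$ large.
\end{IEEEproof}

\subsection{Sources of any entropy rate below one}
\begin{Lmm}\label{med}
For $\alpha,\gamma\in(0,1)$ there is $\kappa>0$ such that, for all large $\ell$, some random split with $\kappa\ell\le|z|\le\gamma\ell$ satisfies $\rE H(Z|YE)\le\gamma|z|$ for all $(1-\alpha)\ell$-light sources of norm one.
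\end{Lmm}
\begin{IEEEproof}
Put $B_a=\sum_{a'}(\alpha/4)^{{\rm dist}(a,a')}\Pi_{a'}$, with the Hamming distance.
Its average over $a$ is at most $2^{-\alpha\ell}(1+\alpha/4)^\ell\le2^{-\alpha\ell/2}$.
With $\delta=2^{-\alpha\ell/8}$, define
\[
\Psi=\frac8{\alpha\ell}\big(\log(1+B/\delta^2)-\log(1+B/\delta)\big),\qquad 0\le\Psi\le1 .
\]
For a set $I$ of bit positions, let $\Psi^I$ be the average of $\Psi$ over the bits outside $I$.
Then $\Psi^\emptyset=o(1)$ as $\ell\to\infty$.
Since $B\ge\Pi$ and $1-\Psi\le O(\delta)(B+\delta^2)^{-1}$, also $\|(1-\Psi)g\|=o(1)$. Both estimates are uniform in $g$.

Flipping one bit changes $B$ by a factor at most $4/\alpha$ in the operator order.
Hence adding one position to $I$ changes $\Psi^I$ by at most $K/\ell$ in operator norm, where $K=16\alpha^{-1}\log(4/\alpha)$.

Fix a small $\mu$. Cut from $a$ a sequence of $D$ groups, each with $D$ rows of $N=\lfloor\ell/D^2\rfloor$ bits.
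Choose one active row in each group, independently and uniformly, and apply the repetition split.
Let $I(i,j)$ consist of the inactive rows that precede the $i$th active row, together with the first $j$ bits of that row. Put
\[
V_{ij}=D^2N\,(\Psi^{I(i,j)}-\Psi^{I(i,j-1)}).
\]
This Hermitian operator has norm at most $K$, and it changes sign when bit $(i,j)$ is flipped.

Let $P_i$ consist of the inactive rows of the first $i$ groups.
Given the choices in earlier groups, the expectation of $\rE_jV_{ij}$ telescopes over the rows of group $i$.
It is within $K/D$ of $D(\Psi^{P_i}-\Psi^{P_{i-1}})$.
The deviations from these conditional expectations, applied to $g$, are orthogonal martingale differences.
Also $\Psi^{P_D}$ is within $K/D+o(1)$ of $\Psi$.
So $\rE_{i,j}V_{ij}g$ is within $O(K/\sqrt D)+o(1)$ of $g$ in root mean square.
Lemma \ref{mix} now gives
\[
\rE\,\rE_j\|(1-\hat V_j)g\|^2=O(K^2\mu)+o(1).
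\]

Given $(y,z_{<j})$, the operator $\hat V_j$ equals $(-1)^{z_j}$ times a known operator.
Measuring the sign of the latter guesses $z_j$ with error probability at most $\av{\{\hat V_j\le0\}}\le\|(1-\hat V_j)g\|^2$.
For small $\mu$, Fano's inequality and the chain rule finish the proof.
\end{IEEEproof}

\subsection{Removing the entropy assumption}
We next treat arbitrary sources. Up to a small error, either $y$ reveals $k$ bits of entropy or $z$ is nearly determined by $y$.

\begin{Dfn}
A random map $a\mapsto(y,z)$, not necessarily invertible, is \emph{$(k,k_1,p)$-decodable} if the following holds for every sub-POVM $M$ and every source $g$.
For each seed there are a family $0\le Q\le1$ depending only on $y$, and a test $S$ of size $2^{k_1}$ for $z$ given $y$, such that
\[
QM_yQ\le2^{-k},\qquad\rE\|(1-Q-S)g\|^2\le p\|g\|^2 .
\]
\end{Dfn}

\begin{Lmm}\label{tri}
For $\alpha,\gamma,p\in(0,1)$ there are $\kappa,k_*>0$ such that, whenever $k_*\le k\le(1-\alpha)\ell$, some split with $O(1)$ uniform seed bits and $|z|\ge\kappa\ell$ is $(k,k_1,p)$-decodable, where $k_1=\gamma k|z|/\ell$.
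\end{Lmm}
\begin{IEEEproof}
It suffices to obtain error $O(p)$.
We may then draw the seed from uniform bits, at most doubling the probability of each value.
Let $\|g\|=1$.

Put $C=\lceil1/p\rceil$ and cut $C$ pieces of length $\lfloor\ell/C\rfloor$ from $a$.
Apply Lemma \ref{low}, with entropy $2k$ and accuracy $p\gamma/(4C)$, to a uniformly chosen piece $i$. Put all other bits in $y$.
This is possible when $k\le\kappa_1\ell$, for some constant $\kappa_1>0$.

Let $M_{(i)}$ be the marginal on the first $i$ pieces, and put
\[
\phi_i=\frac{M_{(i)}}{M_{(i)}+2^{-k}},\qquad Q=1-\phi_{i-1},\qquad\Pi=\{M_{(i)}\ge p2^{-k}\}.
\]
Since $M_y\le M_{(i-1)}$, we have $QM_yQ\le2^{-k}$.
For each value of the earlier pieces, $g'=\Pi\phi_ig$ is a $2k$-light source on piece $i$.
Lemmas \ref{low} and \ref{kos} give a test $S'$ of size $2^{k_1}$ with $\rE\|(1-S')g'\|^2\le p+1/k_1\le2p$.
For $S=S'\Pi\phi_i$,
\[
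1-Q-S=(\phi_{i-1}-\phi_i)+(1-\Pi)\phi_i+(1-S')\Pi\phi_i .
\]
The first term is positive and telescopes, so its mean square on $g$ is at most $1/C$.
The second has operator norm at most $p$. This settles the case $k\le\kappa_1\ell$.

For $k>\kappa_1\ell$, use Lemma \ref{med} with $\alpha/2$ and accuracy $\min(\alpha/4,p\gamma\kappa_1)$.
Put $Q=\{M_y\le2^{-k}\}$. Let $T_a$ be the sum of $1-Q_a$ over all seed values, and let $\Pi=\{T\ge p\}$.
This projection does not depend on the seed, and $\sum_a\Pi_a=O(2^{k+|z|})\le2^{(1-\alpha/2)\ell}$.
Moreover $(1-Q)(1-\Pi)$ has operator norm at most $\sqrt p$.
Take $S'$ for the source $\Pi g$ from Lemmas \ref{med} and \ref{kos}, and put $S=(1-Q)S'\Pi$.
Then $1-Q-S=(1-Q)(1-\Pi)+(1-Q)(1-S')\Pi$ has mean square $O(p)$ on $g$.
\end{IEEEproof}

\section{Entropy halvers}\label{s5}
\subsection{Reducing the error}
\begin{Lmm}\label{amp}
Let $g_x=P_x$ be projections with $\sum_xP_x\le2^h$, and let $a_1,\dots,a_r$ be blocks of $x$.
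Let $0<\eta\le1/4$, $p=2^{-10/\eta}$, $k_1\ge0$ and
\begin{equation}\label{ampc}
(1-2\eta)rk\ge h+(k_1+10)r .
\end{equation}
Apply independent $(k,k_1,p)$-decodable maps $a_i\mapsto(y_i,z_i)$.
Let $w$ be a function of $z=(z_1,\dots,z_r)$. Suppose that fixing $w$ and any more than $\eta r$ of the $z_i$ leaves at most $L_0$ values of $z$.
Then there are tests $W$ of size $L_02^{(k_1+4)r}$ for $z$ given $(y_1,\dots,y_r,w)$ with $\rE\|(1-W)g\|^2\le16^{-r}\|g\|^2$.
\end{Lmm}
\begin{IEEEproof}
For words $\omega$ of length $i$ in the letters $Q,S,F$, we construct families $W_\omega$ and numbers $b_\omega$ with
\begin{equation}\label{inv}
\sum_{x:\,y_{\le i}\ {\rm fixed}}W_\omega P_xW_\omega^*\le b_\omega .
\end{equation}
The family $W_\omega$ will depend only on the first $i$ seeds.
Start with $W_\emptyset=1$ and $b_\emptyset=2^h$.

Given $\omega$ and $y_{\le i}$, divide the sum \eqref{inv} by $b_\omega$ and group its terms by $a_{i+1}$. This gives a sub-POVM.
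Apply decodability to it and to the corresponding part of $W_\omega g$. This gives $Q$, $S$ and $F=1-Q-S$.
The three children of $W_\omega$ are $QW_\omega$, $SW_\omega$ and $FW_\omega$.
They satisfy \eqref{inv} with $b_\omega$ multiplied by $2^{-k}$, $2^{k_1}$ and $(1+2^{k_1/2})^2\le2^{k_1+2}$, respectively.
The last factor comes from the triangle inequality for block rows.

The $W_\omega$ of length $r$ sum to $1$.
If $\omega$ has at least $(1-2\eta)r$ letters $Q$, then $\|W_\omega g\|^2\le b_\omega\|g\|^2\le2^{-8r}\|g\|^2$ by \eqref{ampc}.
The three letters multiply the expected squared norm by at most $1$, $4$ and $p$.
So if $\omega$ has at least $\eta r$ letters $F$, then $\rE\|W_\omega g\|^2\le4^rp^{\eta r}\|g\|^2=2^{-8r}\|g\|^2$.
Let $W$ be the sum over all remaining words.
Its root mean square error is at most $3^r2^{-4r}\|g\|\le4^{-r}\|g\|$.

Each remaining word has more than $\eta r$ letters $S$.
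Expanding $F=(1-Q)-S$ writes $W$ as a signed sum of at most $4^r$ products $V=V_r\cdots V_1$.
Each $V_i$ is either a contraction depending only on $y_{\le i}$, or a test for $z_i$ given $y_{\le i}$. More than $\eta r$ factors are tests.
Summing $VV^*$ over the tested $z_i$, in increasing order of $i$, shows that $V$ has size $L_02^{k_1r}$.
Square roots of sizes are subadditive, which gives the size of $W$.
\end{IEEEproof}

\begin{Lmm}\label{step}
For $\alpha,\gamma\in(0,1)$ there are $\kappa,c>0$ such that the following holds for integers $r\ge c$ and $cr\le h\le(1-\alpha)\ell$.
Some split with seed length $O(r)$, complexity $O(\ell)$ and $|z|\ge\kappa\ell$ is an $(h,\gamma h|z|/\ell+8r,2^{-r})$-condenser for projections.
\end{Lmm}
\begin{IEEEproof}
Put $\eta=\alpha/8$ and take $B$ from Lemma \ref{codes}(a).
Put $\gamma'=\min(\alpha/32,\gamma/(8B^2))$ and $k=(1+\alpha/2)h/r$.
Cut $r$ blocks of length $\ell_0=\lfloor\ell/r\rfloor$ from the input.
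For large $c$ we have $k\le(1-\alpha/4)\ell_0$, and Lemma \ref{tri} applies to each block with parameters $\alpha/4$, $\gamma'$ and $2^{-10/\eta}$.
Condition \eqref{ampc} holds because $(1-2\eta)rk\ge(1+\alpha/8)h$ and $rk_1\le2\gamma'h$.

Cut each $z_i$ into $\lfloor|z_i|/B\rfloor$ symbols. Corresponding symbols form words of length $r$.
Let the new $z$ consist of the bits in the message positions of these words.
From the other positions subtract the codewords of those messages. Let $w$ consist of the results and the leftover bits of the $z_i$.
The output consists of the $y_i$, of $w$, and of the unused input bits.

Two tuples with the same $w$ differ by codewords, so Lemma \ref{amp} applies with $L_0=1$.
Since $|z|\ge r|z_i|/(2B^2)$, we have $|z|=\Omega(\ell)$ and $rk_1\le\gamma h|z|/\ell$.
Apply Lemma \ref{test} with $\tau=2^{(k_1+8)r}$.
\end{IEEEproof}

\subsection{An almost lossless step}
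With a longer seed, the loss proportional to $h$ can be removed at low entropy rates.

\begin{Lmm}\label{lossless}
There is $\zeta_0>0$ such that the following holds for integers $r\ge\log\ell$ and $h\ge0$ with $h+r\le\zeta_0\ell$ and $\ell\ge2$.
Some split with seed length $O(r\log(2+\ell/r))$, complexity $O(\ell)$ and $|z|\ge\ell/32$ is an $(h,2r,2^{-r})$-condenser for projections.
\end{Lmm}
\begin{IEEEproof}
Let $N$ be the largest power of two with $256Nr\le\ell$.
Cut $r$ rows, each with $2N$ symbols of $128$ bits, and choose independent uniform offsets $s_i\in\{0,\dots,N-1\}$.
For $j\in[N]$, column $j$ consists of symbol $s_i+j$ of each row $i$.
Write it as $(u_j,v_j)$ with $|u_j|=16r$.
Replace $v_j$ by $v_j+Uu_j$, using one $112r\times112r$ matrix $U$ from Lemma \ref{codes}(b) and padding $u_j$ with zeros.
Two distinct columns give the same result with probability at most $2^{-112r}$.
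Put $z=(u_1,\dots,u_N)$, and let $y$ be the rest.

Fix $j$, and put $k=2h/r+20$.
Consider the map that sends a row to the pair (symbols before position $s+j$, symbol $s+j$).
Apply Lemma \ref{pred}(a) with $\delta=2^{-k}$, and take $Q=G$ and $S=N^0$.
The operators $\Lambda$ telescope over $s$ to at most $k+1$.
So this map is $(k,0,(k+1)/N)$-decodable, and $(k+1)/N\le2^{-40}$ for small $\zeta_0$.

Apply Lemma \ref{amp} with $\eta=1/4$, constant $w$ and $L_0=2^{96r}$.
It gives a test $W$ of size $2^{100r}$ for column $j$ given the earlier symbols of all rows. This test does not depend on $U$.
The projections $\Pi=\{WW^*\ge16^{-r}\}$ sum to at most $2^{104r}$, and $\rE\av{1-\Pi}\le4\cdot16^{-r}\|g\|^2$.

Let $\Sigma$ be the sum of $\Pi$ over the other columns with the same value of $v_j+Uu_j$.
The Hayashi--Nagaoka inequality \cite[Lemma 2]{HN} states that $V_j=(\Pi+\Sigma)^{-1/2}\Pi(\Pi+\Sigma)^{-1/2}$ satisfies $1-V_j\le2(1-\Pi)+4\Sigma$.
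Thus $V_j$ is a test of size $1$ for $u_j$ given $(y,u_{<j})$, and $\rE\|(1-V_j)g\|^2\le12\cdot16^{-r}\|g\|^2$.

The product $V_1\cdots V_N$ is a test of size $1$ for $z$ given $y$, as one sees by summing over $u_N$ first.
Its root mean square error is at most $4N4^{-r}\|g\|\le2^{-r}\|g\|$.
Apply Lemma \ref{test} with $\tau=4^r$.
\end{IEEEproof}

\subsection{The halvers}
\begin{Thm}\label{halver}
Let $r\ge1$ be an integer and $0\le h\le\ell$.
The following random splits exist, with $|y|=\ell'$ and complexity $O(\ell)$.
\begin{itemize}
\item[(a)] For fixed $\gamma\in(0,1/2)$ and $\gamma\ell\le\ell'\le(1-\gamma)\ell$, an
\[
\big(h,\ (h-\ell')_++\gamma\min(h,\ell-h)+O(r),\ 2^{-r}\big)\text{-condenser}
\]
with seed length $O(r)$. The constants depend only on $\gamma$.
\item[(b)] For $\ell/4\le\ell'\le3\ell/4$, $r\ge\log\ell$ and $\min(h,\ell-h)+r\le\zeta\ell$, an $(h,(h-\ell')_++O(r),2^{-r})$-condenser with seed length $O(r\log(2+\ell/r))$. Here $\zeta\in(0,1/16]$ is absolute.
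\end{itemize}
\end{Thm}
\begin{IEEEproof}
Let $r'=r+O(1)$ be large enough to absorb the constant factors in the errors, and put $h_1=h+2r'+2$.

Suppose first that $h\le\ell/2$.
Part (a) is trivial when $h=O(r)$. So we may assume that $h/r'$ is large and that $h_1\le(1+\alpha)h$, where $\alpha=\gamma/8$.
Apply Lemmas \ref{step} and \ref{flat}, with a small accuracy $\gamma'$, repeatedly to the current output.
Continue while its length $\ell_i$ exceeds $\max(\ell',h_1/(1-\alpha))$.
The ratios $(\ell_i-\ell_{i+1})/\ell_i$ are at least $\kappa$, and their sum is at most $1+\ln(1/\gamma)$.
There are thus $O(1)$ steps, and the total loss is at most $\gamma h/2+O(r)$ for small $\gamma'$.
If the final length is below $\ell'$, move bits back into $y$.
Otherwise drop the excess, which is at most $(h-\ell')_++4\alpha h$ bits.
For (b), repeat Lemmas \ref{lossless} and \ref{flat} until the length is at most $\ell'$, and move bits back.

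Now let $h>\ell/2$.
If $h_1\ge\ell$, drop $\ell-\ell'$ bits.
Otherwise take the split just constructed for entropy $\ell-h_1$, output length $\ell-\ell'$ and error $2^{-r'}$.
Apply Lemmas \ref{dual} and \ref{flat}, and use $(\ell'-h_1)_++h_1-\ell'=(h_1-\ell')_+$.
\end{IEEEproof}

\section{Random hash functions with shorter seeds}\label{s6}
\subsection{Truncating several marginals}
The next lemma makes the errors of successive halvers add.

\begin{Lmm}\label{trunc}
Let $g$ be a source on bit strings, let $p_1<\dots<p_L$, and let $\tau_i>0$.
There are contractions $S_x$ such that, for every $i$, the marginals of $Sg$ on $x_{\le p_i}$ are at most $\tau_i$, and
\[
\|g-Sg\|\le\sum_i\Big(\sum_{x_{\le p_i}}\Tr(\rho_{x_{\le p_i}}-\tau_i)_+\Big)^{1/2}.
\]
\end{Lmm}
\begin{IEEEproof}
Put $\varphi_i(s)=\min(1,\sqrt{\tau_i/s})$, $S_i=\varphi_i(\rho_{x_{\le p_i}})$ and $S=S_1\cdots S_L$.
Then $\|g-Sg\|\le\sum_i\|(1-S_i)g\|$, and $s(1-\varphi_i(s))^2\le(s-\tau_i)_+$ gives the error bound.

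For a prefix $w$ of length $p_i$ we have $S_ig_w=g_wV_i$, where $V_i=\varphi_i(g_w^*g_w)$.
The contraction $V_i$ mixes only columns that share this prefix.
Right multiplication by it therefore commutes with left multiplication by $S_j$ for $j\le i$.
By induction, $Sg=(S_1\cdots S_ig)V_{i+1}\cdots V_L$.
So $(Sg)_w$ is obtained from $S_ig_w$ by multiplying with contractions on both sides. Its operator norm is at most $\sqrt{\tau_i}$.
\end{IEEEproof}

\subsection{Concatenating halvers}
\begin{Thm}\label{ladder}
Let $1\le m\le n$, let $r\ge1$ be an integer, and put $J_*=\log(4+n/r)$.
There is a random injective linear map $x\mapsto(y,z)$ on $\FF_2^n$, with $|y|=m$ and $|z|=O(n)$, having the following property for some $\Delta_*=O(rJ_*)$.
If $\rho_x\le1$ and $\sum_x\rho_x\le2^m$, then for each seed there are contractions $S_x$ such that the marginals of $Sg$ on $y$ are at most $2^{\Delta_*}$, and
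\[
(\rE\|g-Sg\|^2)^{1/2}=O(J_*^22^{-r/2})\,\|g\| .
\]
One can take either
\begin{itemize}
\item[(a)] seed length $O(rJ_*)$ and complexity $O(nJ_*)$; or,
\item[(b)] if $r\ge\log(10n)$, seed length $O(rJ_*\log J_*)$ and complexity $O(n)$.
\end{itemize}
\end{Thm}
\begin{IEEEproof}
Use Theorem \ref{halver} with $\gamma=\zeta/8$.
Let $cr$, with $c\ge1$, bound its additive losses, and put $K=2cr$.
If $m<K/\zeta$, the identity map suffices.
Otherwise choose $w_0\in[K/\zeta,2K/\zeta)$ such that $m/w_0$ is a power of two. Put
\[
w_j=2^jw_0,\qquad p_j^+=m+\lceil w_j\rceil,\qquad p_j^-=\max(0,m-\lceil w_j\rceil).
\]
Let $J=O(J_*)$ be least with $w_J\ge4n$, and pad $x$ with zeros to length $p_J^+$.
We apply invertible maps to this string and relabel the source accordingly.

Say that the \emph{gap at $p$} is at most $\Gamma$ if all marginals on the first $p$ bits are at most $2^{(m-p)_++\Gamma}$.
The gaps at $0$ and $p_J^+$ are at most $0$, and the gap at $m$ is at most $m$.
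A bound on the gap at $m$ is also a bound on the gap at every position.

\emph{Elementary steps.}
Suppose that the marginals at positions $a<b$ are bounded by $2^{G_a}$ and $2^{G_b}$.
Apply a halver with $h=G_a-G_b$ to the bits in the window $(a,b]$, with its output ending at position $p$.
Use the condenser property for the family $2^{-G_b}\rho_{x_{\le b}}$, separately for each value of $x_{\le a}$.
After Lemma \ref{trunc}, the marginals at $p$ are at most $2^{G_b+h'}$.
The root mean square change in the source is at most $2^{-r/2}\|g\|$.
Bounds at positions outside the interior of the window are retained by including them in Lemma \ref{trunc}, at no cost.

Disjoint windows can be processed together in one \emph{layer}, using a common fresh seed and one truncation.
This is valid because a bijection within one window only relabels the prefixes seen by later windows.
We use two kinds of step.
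\begin{itemize}
\item \emph{Side step.} The window lies on one side of $m$.
Its outer end has gap at most $\Gamma$, and its inner end has gap at most $\Gamma+\Delta$.
Here $\Delta\ge0$ is at most the distance from $p$ to the inner end.
Then $h=\Delta$ on the right and $h=\ell-\Delta$ on the left.
In both cases the new gap at $p$ is at most $\Gamma+\gamma\Delta+K/2$.
When Theorem \ref{halver}(b) applies, it gives $\Gamma+K/2$.
\item \emph{Central step at scale $i$.} The window is $(p_i^-,p_i^+]$, both ends have gap at most $\Gamma$, and $p=m$.
Then $h=\ell'$, and the new gap at $m$ is at most $\Gamma+\zeta w_i/4+K/2$.
If $m\le\zeta w_i/4$, this bound already holds and the step is omitted. Otherwise $\gamma\le\ell'/\ell\le1/2$.
\end{itemize}
Side steps with $p=0$ are omitted too.
Since $m/w_0$ is a power of two, every other side step below has $1/4\le\ell'/\ell\le3/4$.

\emph{Proof of (a).}
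Put $J_1=J$ and $\Gamma_j(\theta)=\theta2^{-j}+K(J-j)$.
Let ${\cal I}(i,\theta)$ be the following assertion: the gaps at $p_j^\pm$ are at most $\Gamma_j(\theta)$ for $i\le j<J_1$, those at $p_{J_1}^\pm$ are at most $\Gamma_{J_1}(0)$, and the gap at $m$ is at most $\Gamma_{i-1}(\theta)$.
Put $\theta_i=4^iw_0/8$. Initially ${\cal I}(J_1,\theta_{J_1})$ holds.

Suppose that ${\cal I}(i,\theta)$ holds with $\theta_i/4\le\theta\le\theta_i$.
Let step $i-1$ be the central step at scale $i$.
For $i\le j<J_1$, let step $j$ consist of the side steps with $p=p_j^\pm$, outer end $p_{j+1}^\pm$ and inner end $p_{j-1}^\pm$. When $j=i$, the inner end is $m$ instead.
Perform the even steps in one layer and the odd steps in another, using the bounds of ${\cal I}(i,\theta)$ in both.

For the side steps,
\[
\Delta=\tfrac32\theta2^{-j}+2K\le\tfrac5{16}w_j\le w_j/2-1,
\]
as required. The new gap is at most $\Gamma_{j+1}(\theta)+\gamma\Delta+K/2\le\Gamma_j(3\theta/4)$.
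For the central step, $\zeta w_i/4\le w_i/64\le\theta2^{-i-1}$, so the new gap is at most $\Gamma_{i-1}(3\theta/4)$.
The second layer retains the results of the first, so ${\cal I}(i,3\theta/4)$ holds.

Five repetitions lead from ${\cal I}(i,\theta_i)$ to ${\cal I}(i,\theta_{i-1})$.
For $i>1$ this implies ${\cal I}(i-1,\theta_{i-1})$, because $p_{i-1}^\pm$ inherit the bound at $m$.
At the end the gap at $m$ is $O(w_0+KJ)=O(rJ)$. Let $y$ be the first $m$ bits.
We have used $O(J)$ layers and $O(J^2)$ windows.
Each layer has seed length $O(r)$ and complexity $O(w_{J_1})$.

\emph{Proof of (b).}
Put $J_1=J-\lceil\log J\rceil$.
For $i=J,\dots,J_1+1$, suppose that the gaps at $p_i^\pm$ are at most $K(J-i)$.
Perform a central step at scale $i$.
Then perform side steps on $(p_i^-,m]$ and $(m,p_i^+]$, with $p=p_{i-1}^\pm$.
Here $\Delta+r\le\zeta w_i/4+K\le\zeta w_i$, so Theorem \ref{halver}(b) applies.
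It bounds the gaps at $p_{i-1}^\pm$ by $K(J-i+1)$.

These rounds use $O(rJ_*\log J_*)$ seed bits and have total complexity $O(\sum_iw_i)=O(n)$.
One more central step establishes ${\cal I}(J_1,\theta_{J_1})$.
Continue as in (a), with complexity $O(Jw_{J_1})=O(n)$.
\end{IEEEproof}

\subsection{The functions $f_{{\rm A},R}$ and $f_{{\rm B},R}$}
If $\log(1/\epsilon)>n$, take $m$ output bits of the $n\times n$ matrix of Lemma \ref{codes}(b).
This function is universal$_2$, so it satisfies Theorem \ref{main} by the leftover hashing lemma.
Assume from now on that $\log(1/\epsilon)\le n$, and put $\epsilon_1=\epsilon/16$.

\begin{Dfn}
Compute $(y,z)$ by Theorem \ref{ladder}, with $r$ large enough that its error is at most $\epsilon_1\|g\|$.
For $f_{{\rm A},R}$ use part (a) with $r=\Theta(\lambda)$. For $f_{{\rm B},R}$ use part (b) with $r=\Theta(\log(n/\epsilon))$.
The output is
\[
y+H_1^TUH_2z .
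\]
Here $H_1$ and $H_2$ come from Lemma \ref{codes}(c), with input lengths $m$ and $|z|$, and $U$ comes from Lemma \ref{codes}(b).
All seeds are independent, and $v$ is least with $2^{-c_1v}\le2^{-\Delta_*}\epsilon_1^4/16$.
\end{Dfn}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
We have $v+\log n=O(rJ_*)=O(n)$. This gives the stated seed lengths and complexities.

Let $t=H_{\min}(X|E)$, with $\rho_x\le2^{-t}\sigma_0$.
We may assume $t\ge m-2$, since \eqref{goal} is otherwise trivial.
Restrict $E$ to the support of $\sigma_0+\epsilon_1\rho_E$, and round the eigenvalues of this operator up to numbers $s_j=(1+\epsilon_1)^{-j}$, $j\in\mathbb Z$.
The result $\sigma=\sum_js_jE_j$ has trace at most $(1+\epsilon_1)^2$.

Let $g_x=\rho_x^{1/2}$.
Each source $(\epsilon_12^m/s_j)^{1/2}E_jg$ satisfies the hypothesis of Theorem \ref{ladder} on the range of $E_j$.
Let $S_x$ be the direct sum of the resulting contractions, and put $\rho'_x=S_x\rho_xS_x^*$.
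The errors in different summands are orthogonal, and $S_x$ commutes with $\sigma$. Hence
\[
\rE\|g-Sg\|\le\epsilon_1,\qquad\rho'_x\le2^{-t}\sigma,\qquad E_j\rho'_yE_j\le2^{\Delta_*-m}s_j/\epsilon_1 .
\]
Since $\sum_x\|\rho_x-\rho'_x\|_1\le2\|g-Sg\|$, replacing $\rho$ by $\rho'$ changes $\rE d_1'$ by at most $4\epsilon_1$.

Fix the seed of Theorem \ref{ladder}, and put $\tilde\rho=\sigma^{-1/4}\rho'\sigma^{-1/4}$.
Then $\sum_x\Tr\tilde\rho_x^2\le2^{-t}$.
For $j\ge i$, use $\|E_i\rho'_yE_j\|_2^2\le\Tr(E_i\rho'_y)\,\|E_j\rho'_yE_j\|_\infty$. This gives
\[
\Omega:=2^m\sum_y\Tr\tilde\rho_y^2\le\frac{2^{\Delta_*+1}}{\epsilon_1}\sum_{q\ge0}(1+\epsilon_1)^{-q/2}\le\frac{8\cdot2^{\Delta_*}}{\epsilon_1^2}.
\]

Define $\omega(u,\xi)=\Tr\big(\sum_{y,z}(-1)^{u\cdot y+\xi\cdot z}\tilde\rho_{y,z}\big)^2\ge0$.
By H\"older's inequality and Parseval's identity, the distance for $\rho'$ satisfies
\[
(d_1')^2\le\Tr\sigma\cdot\sum_{u\ne0}\omega(u,H_2^TU^TH_1u).
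\]
Since $\sum_u\omega(u,0)=\Omega$, the terms with $H_1u=0$ have total expectation at most $2^{-c_1v}\Omega$.
For all other terms, $U^TH_1u$ is uniform. Their total expectation is at most
\[
2^m\,\rE\sum_y\sum_{z,z':\,H_2z=H_2z'}\Tr\tilde\rho_{y,z}\tilde\rho_{y,z'}\le2^{m-t}+2^{-c_1v}\Omega,
\]
because every summand is nonnegative.
Our choice of $v$ gives $2\cdot2^{-c_1v}\Omega\le\epsilon_1^2$. By Jensen's inequality, for the original state,
\[
\rE\,d_1'\le(1+\epsilon_1)\big(2^{(m-t)/2}+\epsilon_1\big)+4\epsilon_1\le2^{(m-t)/2}+\epsilon .
\]
\end{IEEEproof}

\section{Comparison to existing methods}\label{s7}
Applying Theorem \ref{main} with $\epsilon/2$ gives quantum-proof strong extractors with error $\epsilon$ for min-entropy $t=m+2\log(1/\epsilon)+2$.
We take $m=\alpha n$ as in Table \ref{tab}.
In its two regimes, even classical extractors need entropy loss $2\log(1/\epsilon)-O(1)$ and seed length $\Omega(\log(n/\epsilon))$ \cite{RT}.

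\subsection{Constant error}
The function $f_{{\rm A},R}$ keeps the complexity of \cite{HT} and shortens the seed from $\Theta(n)$ to $O(\log n\log\log n)$.
This also improves on the $O(\log^3n)$ bits of \cite{DPVR} and the classical $O(\log^2n)$ bits of \cite{GUV}.
It is within a factor $O(\log\log n)$ of the lower bound.
The function $f_{{\rm B},R}$ has complexity of the optimal order, and its seed is still polylogarithmic.

\subsection{Error $2^{-n^\beta}$}
For $0<\beta<1$, both seeds have length $n^{\beta+o(1)}$.
The seeds of \cite{HT} are linear in $n$, and the bound of \cite{DPVR} is sublinear only for $\beta<1/2$.
Thus $f_{{\rm B},R}$ improves on \cite{HT} in both seed length and complexity.
When $\epsilon=2^{-\Theta(n)}$ our seeds are no longer sublinear, and we claim no general improvement in seed length.

\section{Conclusion}
The leftover hashing bound can be met against quantum side information, up to an additive $\epsilon$, by linear hash functions with seed length $\log(1/\epsilon)\,{\rm polylog}\,n$ and complexity $O(n)$.
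The results are asymptotic: the constants inherited from monotone expanders are very large, and we make no claim about practical block lengths.
We also do not reach the lower bound $\Omega(\log(n/\epsilon))$.
For constant error, the extra factor $\log\log n$ in $f_{{\rm A},R}$ arises because every one of the $O(\log n)$ layers must succeed.

\appendices
\section{Proofs of Lemmas \ref{mix} and \ref{codes}}
We use two published constructions.
Bourgain and Yehudayoff \cite{BY} give constants $d_0$ and $c>0$ and, for every large $N$, explicit $d_0$ strictly increasing partial maps of $[N]$ with the following property: the images of any set $A$ with $|A|\le N/2$ together cover at least $(1+c)|A|$ points.
Spielman \cite{Sp} gives explicit binary linear codes of constant rate and constant relative distance, encoded by XOR circuits of linear size.
After padding, we have such a code of every large length $r$, with dimension and distance at least $c_0r$.

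\begin{IEEEproof}[Proof of Lemma \ref{mix}]
Add empty maps so that $d_0$ is a power of two.
Take the $d_0$ maps and their inverses. For each of these, add the identity on the complement of its domain. Finally add $2d_0$ full identities.
The result is a lazy, $4d_0$-regular, undirected multigraph with edge expansion at least $c$.
By Cheeger's inequality \cite{HLW}, it has a constant spectral gap.

Let the $\psi_u$ be all compositions of $L=O(\log(1/\mu))$ of these maps.
Then $d=(4d_0)^L$ and $D=(6d_0)^L$.
Choose $L$ so that $d\ge4/\mu$ and all nontrivial normalized eigenvalues of the resulting graph have square at most $\mu/2$.

The function $j\mapsto\rE_\pi\hat v_j$ is the normalized adjacency operator applied to $j\mapsto\rE_iv_{ij}$.
So it has mean $\bar v$ and variance at most $(\mu/2)\rE\|v_{ij}\|^2$.
Hoeffding's variance formula \cite{Hoe} bounds the variance of $\sum_uc(u,\pi(u))$ by $(D-1)^{-1}\sum_{u,i}\|c(u,i)\|^2$.
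Take $c(u,i)=v_{i,\psi_u(j)}/d$, or $0$ if $\psi_u(j)$ is undefined.
Averaged over $j$, the variance in $\pi$ is then at most $(2/d)\rE\|v_{ij}\|^2$. Add the two variances.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{codes}]
(a) We use the distance amplification of \cite{ABNNR}.
Place a Spielman codeword on the vertices of the graph above, with $N=r$ and $\mu\le c_0\eta$.
Let symbol $j$ list the bits at the neighbors of $j$.
Suppose that the codeword has density $s\ge c_0$ and that a fraction $f$ of the symbols vanish.
The eigenvalue bound gives $fs^2\le\mu s$, so $f\le\eta$.
Append the message bits to distinct symbols, and pad the symbols to a large constant length $B$.

(b) This is the construction of \cite{IKOS,DI}.
Let $C$ be the code of (a) with $\eta=1/3$ and $r=Bv$.
Put $U=C^T{\rm diag}(A_1,\dots,A_r)C$, with independent uniform $B\times B$ matrices $A_j$.
Any two nonzero codewords are both nonzero in some symbol.
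So $u^TUu'$ is an unbiased bit for all $u,u'\ne0$, which implies the claim.

(c) Encode $u$ by a Spielman code whose length is a power of two.
Output the bits seen on a $v$-vertex random walk in the graph above, with $\mu=c_0^2/2$.
A walk on a graph with nontrivial eigenvalues at most $c_0/2$ in absolute value avoids a set of density $c_0$ with probability at most $(1-c_0/2)^v$ \cite{HLW}.
\end{IEEEproof}

\end{document}
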